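# Hard Constraints on Expanders and the Additive Inapproximability of the Maximum Modularity Cut

Claude

*Autonomous unpublished manuscript*

**Abstract.** The maximum modularity cut problem asks for a division of a graph into at most two communities of largest modularity. Kawase, Matsui, and Miyauchi gave a 0.16598-additive approximation algorithm for it. The problem is a minimum cut problem with one global quadratic penalty, which suggests reducing from constraint systems whose variables are globally well mixed.

We prove that such systems are hard. For every ε > 0 there is an arity k such that, for every λ > 0, it is NP-hard to distinguish k-XOR instances of value at least 1 − ε from those of value at most 1/2 + ε, even when every two of the k positions form a spectral λ-expander. Thus Håstad's optimal gap survives arbitrarily good expansion. We also prove a version with perfect completeness, without using the PCP theorem. From it we deduce that the maximum modularity cut is NP-hard to approximate within an additive constant on bounded-degree regular graphs, at every modularity level in (0, 1/2). The same holds for the weighted, directed, and bipartite variants.

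## 1 Introduction

The modularity of Newman and Girvan [21] scores a partition 𝒞 of the vertices of a graph G = (V, E) by

$$Q(\mathcal C)=\sum_{C\in\mathcal C}\left(\frac{|E(C)|}{|E|}-\Big(\frac{\mathrm{vol}(C)}{2|E|}\Big)^2\right).$$

Maximizing it is NP-hard, even with at most two communities [7]. The two-community version is the *maximum modularity cut problem*, and it is the basic step of divisive clustering heuristics. We write OPT_cut for its optimal value.

For unrestricted partitions, the best additive error has decreased from 0.4672 [8] to 0.42084 [16] and recently to 0.3790 [11]. For the cut problem, Kawase, Matsui, and Miyauchi [16] obtained the error 0.16598. Both [8] and [16] ask whether some additive error is NP-hard to achieve for modularity maximization.

With two communities, this question meets a specific obstacle. If the volume penalty is replaced by any linear term, the problem becomes a minimum s–t cut computation. All the hardness must therefore come from one global quadratic term.

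We show that this term can simulate arbitrary Boolean constraints, provided that any two variables of a random constraint are nearly independent in the spectral sense. The expansion must be very good compared with both the arity and the gap. Constructing such instances is the main task.

### 1.1 Our Contribution

1. Boolean constraint satisfaction is NP-hard to approximate on arbitrarily good expanders, with arity and gap independent of the expansion (Theorem 1). For parity constraints, the optimal gap 1 − ε versus 1/2 + ε is hard (Theorem 2).
2. There is a constant γ\* > 0 such that, for every c ∈ (0, 1/2), it is NP-hard to distinguish OPT_cut ≥ c from OPT_cut ≤ c − γ\*c(1/2 − c) on simple regular graphs of bounded degree (Theorem 3).
3. The second result extends to the three variants of modularity treated in [16].

**First result.** For arity two, the corresponding statement is false unless P = NP, since semidefinite hierarchies achieve an error tending to zero with λ [4]. Similar algorithms exist for every arity on high-dimensional expanders [1]. Our result shows that expansion of all pairs of positions is not enough for them.

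The proof replaces the monomials of a multilinear extension by principal minors of a matrix. The matrix ranges over a space of polynomial size, and minors are affine along an expanding set of rank-one directions in that space. Every bit of the proof can then be recovered from a constant number of nearly independent bits.

**Second result.** Every predicate becomes a cut function after a large multiple of its pair terms is added. On an expander, these pair terms depend essentially only on the balance of the assignment, which the volume penalty controls. The constant γ\* is very small, and we do not determine the optimal additive error.

**Third result.** Our hard instances have a nearly positive semidefinite modularity matrix. This allows the gap to pass to the bipartite double cover.

### 1.2 Related Work

**Inapproximability of balanced cuts.** Feige [9] first derived bisection hardness from pseudorandom constraints, using an average-case hypothesis. Khot [17] constructed quasi-random PCPs, which have a stronger pseudorandomness property than ours in the no case, but size 2^{n^ε}. Our instances have polynomial size.

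Two recent preprints are close to our second result. One proves that uniform sparsest cut is NP-hard to approximate within every constant [22]. The other derives constant-factor hardness of Densest k-Subgraph from a gap problem for weighted cuts [27]. They may offer another route to additive hardness for the modularity cut. We do not use them, and we know no way to obtain Theorems 1 and 2 from them.

**Algebraic tools.** Mao [20] observed that minors of matrices built from algebraic curves are affine along an expanding set of directions, and used this to construct Cayley high-dimensional expanders. We take this idea from him. We add a bounded-degree vanishing certificate (Lemma 2) and a local test (Lemma 3), which turn these functions into a proof system.

The certificate is modeled on the zero test of Ben-Sasson and Sudan [5]. The local test iterates the self-correction argument of [2, 25], using small-bias directions as in [6]. For a different recent route from codes with multiplication to PCPs, see [12].

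**Cut gadgets.** Identities like those in Lemma 7 are standard in energy minimization [15, 18]. Lemma 9 uses the zig-zag product [24].

### 1.3 Preliminaries

Let p be a symmetric probability distribution on V × V. For x, x′ ∈ [−1, 1]^V and (u, v) drawn from p, define

$$Q_p(x,x')=\tfrac12\big(\mathrm E[x_ux'_v]-\mathrm E[x_u]\,\mathrm E[x'_v]\big),\qquad Q_p(x)=Q_p(x,x).$$

If p is uniform on the oriented edges of G, we write Q_G. For x ∈ {±1}^V, the value Q_G(x) is the modularity of the corresponding bipartition.

A *k-CSP instance* consists of a set U of Boolean variables and a multiset of constraints (u_1, …, u_k; ψ), where ψ: {0,1}^k → {0,1}. Its *value* is the largest fraction of constraints that one assignment satisfies. It is a *k-XOR instance* if every ψ prescribes the parity of its k inputs.

The instance is *λ-expanding* if, in a random constraint, each u_i is uniform on U and

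$$|\mathrm E[g(u_i)h(u_j)]|\le\lambda\|g\|\,\|h\|$$

for all i ≠ j and all g, h: U → ℝ of mean zero. Norms are L² norms for the uniform probability measure.

### 1.4 Paper Organization

Section 2 describes a verifier for an NP-complete problem. Section 3 analyzes it and proves the hardness results on expanders. Section 4 treats the maximum modularity cut, Section 5 treats its variants, and Section 6 concludes.

## 2 Verifier

Fix λ ∈ (0, 1). We begin with a standard consequence of algebraic-geometry codes.

**Fact 1.** There is a finite field 𝔽 of characteristic two, depending only on λ, with the following property. Given m, one can compute in time poly(m) vectors v_1, …, v_N ∈ 𝔽^m, with N = O_λ(m), such that

- v_1, …, v_m is the standard basis;
- every quadratic form on 𝔽^m vanishes either on all N vectors or on at most λN of them.

*Proof.* Let |𝔽| = s², where s is a power of two and 4/(s − 1) ≤ λ. Level i of the Garcia–Stichtenoth tower [10] has genus at most s^i, a rational place P_∞, and N = (s − 1)s^i further rational places. Its one-point codes can be computed in polynomial time [26].

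Take the least i ≥ 1 with s^i ≥ m. By Riemann–Roch, L(2s^iP_∞) has dimension at least m. Evaluation at the N places is injective on this space. After reordering the places, Gaussian elimination gives functions f_1, …, f_m in it such that the first m vectors v_P = (f_j(P))_j form the standard basis.

A quadratic form in the f_j lies in L(4s^iP_∞). Hence it is zero or has at most 4s^i ≤ λN zeros. ∎

Let X be the 𝔽-span of the matrices v_Pv_P^⊤. Then |X| ≤ |𝔽|^N = 2^{O_λ(m)}. A *domain* is a group Z = X^r × 𝔽_2^B, equipped with the subgroups

$$H_P=(\mathbb F\,v_Pv_P^\top)^r\times\mathbb F_2^B\qquad(P\in[N]).$$

A *random k-step* ω = (ω_1, …, ω_k) is obtained by choosing P uniformly and then choosing the ω_i independently and uniformly from H_P. Write ω_I = Σ_{i∈I} ω_i.

**Lemma 1.** *For every nontrivial character χ of Z and every nonempty I, we have 0 ≤ E[χ(ω_I)] ≤ λ.*

*Proof.* The expectation is the probability that χ is trivial on H_P. This is zero if χ is nontrivial on 𝔽_2^B. Otherwise, on some copy of X we have χ = (−1)^{Tr L}, with L a nonzero 𝔽-linear form. Triviality on H_P forces L(v_Pv_P^⊤) = 0. This does not hold for all P, so Fact 1 applies. ∎

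For f: Z → 𝔽_2, let Δ_ωf(z) = Σ_{I⊆[k]} f(z + ω_I). We say that f has *degree at most D along ω* if Δ_σf ≡ 0 for every subsequence σ of ω of length D + 1. We say that f has *degree at most D* if this holds along all steps.

In both senses, sums preserve degree bounds. Degrees add under multiplication, because

$$\Delta_h(fg)=(\Delta_hf)g+f(\Delta_hg)+(\Delta_hf)(\Delta_hg).$$

Fix an 𝔽_2-linear map pr: 𝔽 → 𝔽_2 with pr(1) = 1. Every minor of x + t·v_Pv_P^⊤ is affine in t. Thus x ↦ pr(αM(x)) has degree at most one for every minor M and every α ∈ 𝔽. For S ⊆ [m], define

$$b_S(x)=\mathrm{pr}(\det x[S,S]),\qquad E_S=\sum_{j\in S}v_jv_j^\top,\qquad \Omega=\{E_S:S\subseteq[m]\},$$

where b_∅ = 1. We have b_S(E_T) = 1 exactly when S ⊆ T. Therefore every function Ω → 𝔽_2 has a unique *extension* in the span of the b_S. Likewise, every function on Ω³ has a unique extension in the span of the products b_{S_1}(x¹)b_{S_2}(x²)b_{S_3}(x³).

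Let ℓ = (ℓ_1, …, ℓ_J) be a basis of the 𝔽_2-linear forms on X³ that vanish on Ω³. Note that J = O_λ(m). The next lemma certifies vanishing on Ω³ with a degree bound independent of m.

**Lemma 2.** *Let Ψ: X³ → 𝔽_2 be a sum of terms of the form ∏_{i=1}^3 b_{S_i}(x^i)b_{T_i}(x^i). If Ψ vanishes on Ω³, then Ψ = Σ_j ℓ_jR_j for functions R_j of degree at most 7.*

*Proof.* For functions on X, write f ≡_D g if f + g is a sum of products, each consisting of an 𝔽_2-linear form vanishing on Ω and a function of degree at most D. This relation is transitive. Put y_j = pr(x_{jj}).

For j ∉ S, expand the determinant indexed by S ∪ {j} along row j. The maps x_{ji} for i ≠ j, and the map x_{jj} − y_j, are 𝔽_2-linear and vanish on Ω. Expanding their values in a basis of 𝔽 over 𝔽_2 gives

$$b_{S\cup\{j\}}\equiv_1 y_jb_S .$$

Multiplying by y_j and using y_j² = y_j gives y_jb_{S∪{j}} ≡_2 b_{S∪{j}}. Hence y_jb_S ≡_2 b_{S∪{j}} whether or not j ∈ S. It follows that

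$$b_{S\cup\{j\}}\,b_T\equiv_3y_jb_Sb_T\equiv_3b_S\,b_{T\cup\{j\}}.$$

Moving the elements of S one at a time, we obtain b_Sb_T ≡_3 b_{S∪T}.

Apply this successively in the three arguments of each term. The other factors have total degree at most four. Thus Ψ = Ψ_0 + Σ_j ℓ_jR_j, where each R_j has degree at most seven and Ψ_0 is a sum of terms ∏_i b_{S_i∪T_i}(x^i). Since Ψ_0 vanishes on Ω³, uniqueness of extensions gives Ψ_0 = 0. ∎

We reduce from 2-colorability of 3-uniform hypergraphs, which is NP-complete [19]. Given a hypergraph on n vertices, set m = ⌈log_2 n⌉ and identify its vertices with elements of Ω. Let A: X³ → 𝔽_2 be the extension of the indicator of its hyperedges. This function has degree at most three, and its table can be computed in time poly(n). Let EQ indicate that three bits are equal.

**Algorithm 1 (Verifier).** The proof consists of tables f: X → 𝔽_2 and Φ: X³ × 𝔽_2^J → 𝔽_2.

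1. Choose z = (x¹, x², x³) ∈ X³ and a, a′ ∈ 𝔽_2^J uniformly.
2. Using one common index P, choose a random 2-step ω in X and a random 9-step σ in X³ × 𝔽_2^J.
3. Accept if all of the following hold:
   - (T1) Δ_ωf(x¹) = 0;
   - (T2) Δ_σΦ(z, a) = 0;
   - (T3) Φ(z, a) + Φ(z, a′) + Φ(z, a + a′) = 0;
   - (T4) Φ(z, a) + Φ(z, a + ℓ(z)) = A(z)·EQ(f(x¹), f(x²), f(x³)).

The verifier has poly(n) random choices. It makes 524 queries, each uniform on its table.

## 3 Analysis

We first show that the soundness of Algorithm 1 does not depend on λ. We then modify its queries so that they expand. The following lemma is proved in Appendix A.

**Lemma 3.** *For all k and η > 0 there are ε, λ_0 > 0 such that the following holds on every domain whenever λ ≤ λ_0. If Pr[Δ_ωg(z) = 1] ≤ ε for a uniform z and a random k-step ω, then there is a function g\* with*

$$\Pr_z[g(z)\ne g^*(z)]\le\eta\qquad\text{and}\qquad\Pr_\omega[\Delta_\omega g^*\not\equiv0]\le\eta .$$

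The next lemma plays the role of the Schwartz–Zippel lemma.

**Lemma 4.** *Let λ ≤ 2^{−k−2}. If g ≠ 0 and Δ_ωg ≡ 0 with probability at least 1/2 over a random k-step, then Pr[g(z) = 1] ≥ 2^{−k−2}.*

*Proof.* Let μ = Pr[g(z) = 1]. If g(z) = 1 and Δ_ωg ≡ 0, then g(z + ω_I) = 1 for some nonempty I. By Lemma 1 and a union bound, μ/2 ≤ 2^k(μ² + λμ). Divide by μ. ∎

**Lemma 5.** *There are absolute constants γ_0, λ_1 > 0 such that the following holds for λ ≤ λ_1.*

- *If the hypergraph is 2-colorable, then some tables f and Φ, of degrees at most 1 and 8, are always accepted.*
- *Otherwise, every proof is rejected with probability at least γ_0.*

*Proof.* Given a proper coloring, let f be its extension. Since EQ is multilinear, Lemma 2 applies to the right side of (T4). The table Φ(z, a) = Σ_j a_jR_j(z) then completes a proof that is always accepted.

Conversely, put η = 2^{−20}. Choose γ_0, λ_1 ≤ η small enough for Lemma 3 with k = 2 and k = 9. Suppose that a proof is rejected with probability less than γ_0. By (T1) and (T2), Lemma 3 gives corrected tables f\* and Φ\*.

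Consider the left side of (T3) for Φ\*, as a function on X³ × 𝔽_2^{2J}. It is annihilated by a random 9-step with probability at least 1 − 3η. It is nonzero on at most a 4η fraction of its domain. By Lemma 4 it vanishes identically, so

$$\Phi^*(z,a)=\sum_ja_jR_j^*(z)$$

for some functions R_j\*.

The coefficient of a_j in Δ_σΦ\* is Δ_{σ′}R_j\*, where σ′ is the X³-part of σ. Hence a random 9-step in X³ annihilates all the R_j\* simultaneously with probability at least 1 − η.

Now define

$$g(z)=\sum_j\ell_j(z)R^*_j(z)+A(z)\,\mathrm{EQ}\big(f^*(x^1),f^*(x^2),f^*(x^3)\big).$$

Take a random 10-step in X³. With probability at least 1 − (10 + 3·45)η, all the R_j\* have degree at most eight along it, and all three functions f\*(x^i) have degree at most one along it. In that event it annihilates g.

By (T4), Pr[g(z) = 1] ≤ γ_0 + 5η < 2^{−12}. Lemma 4 gives g ≡ 0. Since ℓ vanishes on Ω³, the restriction of f\* to Ω leaves no hyperedge monochromatic. ∎

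Let Π be a table on a domain Z = X^r × 𝔽_2^B, and fix D. To *read* a position p, draw a fresh random (D + 1)-step ω and return

$$\sum_{I\ne\emptyset}\Pi(p+\omega_I).$$

This makes 2^{D+1} − 1 queries. It returns Π(p) whenever Π has degree at most D.

**Lemma 6.** *Let p_1, …, p_t be arbitrarily correlated random positions, each with uniform X^r-part. Then the queries made in reading them satisfy the conditions for a λ-expanding instance.*

*Proof.* Given the index P of a reading, each query p_i + ω_I is uniform on Z. Define Tg(p) = E[g(p + ω_1)]. By Lemma 1, ‖Tg‖ ≤ λ‖g‖ whenever g has mean zero.

For distinct nonempty I and I′, the elements ω_I and ω_I + ω_{I′} are independent and uniform in H_P. Thus two queries of the same reading have correlation ⟨g, Th⟩.

Two queries of different readings have correlation E[Tg(p_i)·Th(p_j)]. The functions Tg and Th depend only on the X^r-part of their argument. Cauchy–Schwarz therefore bounds this by λ²‖g‖‖h‖. ∎

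**Theorem 1.** *There are constants k and γ > 0 such that, for every λ > 0, it is NP-hard to distinguish the following cases for a λ-expanding k-CSP instance:*

- *some assignment with exactly half of the variables equal to 1 satisfies every constraint;*
- *the value is at most 1 − γ.*

*Proof.* We may assume λ ≤ λ_1. The variables are the entries of one table Π on X³ × 𝔽_2^{J+2}. For a colorable hypergraph, the intended table is

$$\Pi(z,a,\beta,\beta')=\Phi(z,a)+\beta f(x^1)+\beta'.$$

It has degree at most eight, and exactly half of its entries equal 1.

Run Algorithm 1, answering each query by a reading with D = 8. For Φ(z, a), read (z, a, 0, 0). For f(x), read ((x, x′, x″), 0, 1, 0), with fresh uniform x′ and x″. The random choices define polynomially many constraints of arity k = 524·511. They are λ-expanding by Lemma 6, and the intended table satisfies them all.

Suppose that the hypergraph is not colorable, and let Π be arbitrary. Define each entry of f and Φ to be the most likely outcome of its reading. Given the choices of Algorithm 1, all 524 independent readings return these outcomes with probability at least 2^{−524}. By Lemma 5, we may take γ = 2^{−524}γ_0. ∎

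To obtain the optimal gap, we use two published results.

**Fact 2** (Raz [23]). For all γ′, δ > 0 and every bound on the answer sizes, there is t such that the t-fold parallel repetition of any two-prover game of value at most 1 − γ′ has value at most δ.

**Fact 3** (Håstad [13, Section 5]). Consider a projection game with questions r and p, answer sets Σ_r and Σ_p, and projections π: Σ_r → Σ_p. Let A_r and B_p be [−1, 1]-valued functions on 𝔽_2^{Σ_r} and 𝔽_2^{Σ_p} that change sign when the all-one vector is added. Choose g and h uniformly, and let ν have independent entries equal to 1 with probability ε < 1/2. If

$$\mathrm E\big[B_p(h)\,A_r(g)\,A_r(g+h\circ\pi+\nu)\big]\ge2\varepsilon,$$

then the game has value at least ε³.

Håstad states this for ±1-valued tables. His proof uses their range only to bound the sum of the squared Fourier coefficients by one.

**Theorem 2.** *For every ε > 0 there is k such that, for every λ > 0, it is NP-hard to distinguish λ-expanding k-XOR instances of value at least 1 − ε from those of value at most 1/2 + ε.*

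*Proof.* Assume that ε < 1/4 is rational and that λ ≤ λ_1.

Form a projection game from Algorithm 1. The first prover receives its randomness r and returns an accepted assignment to the queried positions. The second prover receives one random queried position and must agree with the first there.

Accepted assignments always exist. If ℓ(z) ≠ 0, take f = 0 and a suitable linear function Φ of a. If ℓ(z) = 0, take Φ = 0 and a linear f that separates x¹ from x² when A(z) = 1.

For a noncolorable hypergraph, the game has value at most 1 − γ_0/524. By Fact 2, its t-fold repetition has value below ε³ for some t depending only on ε.

We place all the long codes of the repeated game in one table of bounded degree. Write r = (w, ι), as follows.

- The element w ∈ X³ × 𝔽_2^{11J} consists of z, a, a′, and the binary parts of σ.
- The index ι consists of P and the field scalars defining ω and σ. It ranges over a set of size L = O_λ(m).

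For fixed ι, each queried position is an affine function of w whose linear part maps every subgroup H_{P′} into the corresponding subgroup of the target. Hence each bit of the honest answer ans(w, ι) ∈ {0,1}^{524} has degree at most eight in w.

For β_1, …, β_t ∈ 𝔽_2^L and g: {0,1}^{524t} → 𝔽_2, define

$$\Pi(w_1,\dots,w_t,\beta_1,\dots,\beta_t,g)=\sum_{\iota_1,\dots,\iota_t}\Big(\prod_{s=1}^t\beta_s(\iota_s)\Big)\,g\big(\mathrm{ans}(w_1,\iota_1),\dots,\mathrm{ans}(w_t,\iota_t)\big).$$

This table has polynomial size. Its degree is at most D = t + 1 + 8·524t, which does not depend on λ. Its entries are the variables of our instance.

To query the long code of a first-prover question at g, read Π at the corresponding w_s, with β_s the indicator of ι_s. Here g is extended by zero outside the accepted answers. To query the long code of a second-prover question p at h, draw a fresh first-prover question conditioned on p, and query it at the pullback of h.

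In each query, add a fresh random bit to the function before extending it, and add the same bit to the result. For any table, the expected signs of the results then define functions A_r and B_p as in Fact 3.

Our equation states that the results for h, g, and g + h∘π + ν sum to zero. It has arity k = 3(2^{D+1} − 1). Every query of Algorithm 1 is uniform on its table, so all the probabilities have a common denominator of polynomial size. By Lemma 6, the instance is λ-expanding.

The honest table satisfies a 1 − ε fraction of the equations. For a noncolorable hypergraph, Fact 3 bounds the value by 1/2 + ε. ∎

## 4 Maximum Modularity Cut

We now reduce from Theorem 1. The order of quantifiers matters, because λ will be chosen after k and γ.

### 4.1 Reduction

**Lemma 7.** *For every k there are rational constants C, κ, w ≥ 1 with the following property. Each predicate ψ: {0,1}^k → {0,1} has a gadget graph containing terminals 1, …, k and anchors o_0, o_1, with nonnegative rational edge weights of total w. For every s ∈ {0,1}^k, the minimum weight of a cut placing terminal i on side s_i and anchor o_b on side b is*

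$$\kappa-\psi(s)-C\sum_{i<j}\big(s_i-\tfrac12\big)\big(s_j-\tfrac12\big).$$

*Proof.* Write s_I = Σ_{i∈I} s_i and t_+ = max{t, 0}. For |I| ≥ 2,

$$\prod_{i\in I}s_i=(s_I-|I|+1)_+,\qquad \binom{s_I}{2}-\prod_{i\in I}s_i=\sum_{j=1}^{|I|-2}(s_I-j)_+ .$$

Expand ψ as a multilinear polynomial. Use the first identity for positive coefficients and the second for negative ones. For large C, this expresses ψ(s) + CΣ_{i<j}(s_i − ½)(s_j − ½) as an affine function plus a nonnegative combination of terms (s_I − j)_+.

Introduce one auxiliary vertex y for each such term, using

$$(s_I-j)_+=\max_{y\in\{0,1\}}y(s_I-j),\qquad ys_i=\tfrac12\big(y+s_i-|y-s_i|\big).$$

After negating the expression, the terms |y − s_i| become edges of nonnegative weight. Each linear term becomes, up to a constant, an edge to one of the anchors. Finally, an edge o_0o_1 makes κ the same for all predicates, and a loop at o_0 does the same for w. ∎

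Put C′ = Ck(k − 1)/8 and λ = γ/(4C′), and take a λ-expanding instance from Theorem 1. Build a graph Γ with one gadget for each constraint. Identify terminals with their variables, share the two anchors, and divide all weights by the number of constraints.

Define two symmetric distributions on pairs of vertices of Γ.

- For p_0, choose an edge in proportion to its weight and orient it randomly as (u, v). Output (u, v) or (u, u), each with probability 1/2.
- For p_1, output (u, u), where u is o_0, o_1, or a uniform variable, each with probability 1/3.

Let p = ηp_0 + (1 − η)p_1, where η > 0 is a small rational constant.

### 4.2 Analysis

**Lemma 8.** *There are rational constants 0 < α < β and η_0 > 0 such that the following holds for η ≤ η_0. The form Q_p is positive semidefinite. In the yes case, some x with entries ±1 has Q_p(x) ≥ 1/2 − αη. In the no case, every x with entries in [−1, 1] has Q_p(x) ≤ 1/2 − βη.*

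*Proof.* Under both p_0 and p_1, the quantity E[x_ux_v] is an average of squares. Applying this to x minus its mean under p shows that Q_p is positive semidefinite. By convexity, it suffices to consider x with entries ±1. For such x,

$$Q_p(x)=\frac12-\frac{\eta}{2w}\,\mathrm{cut}_\Gamma(x)-\frac12\bar x^2,$$

where x̄ is the mean of x under p. If ξ is the mean of x over the variables, then

$$\Big|\bar x-\frac{1-\eta}{3}(x_{o_0}+x_{o_1}+\xi)\Big|\le\eta .$$

Take η ≤ 1/16. If the anchors are on the same side, then |x̄| ≥ 1/4, so Q_p(x) ≤ 1/2 − 1/32.

Otherwise, we may assume x_{o_1} = 1 and x_{o_0} = −1. Let val be the fraction of constraints satisfied by s = (1 + x)/2. By Lemma 7 and λ-expansion, the best placement of the auxiliary vertices satisfies

$$\big|\mathrm{cut}_\Gamma(x)-(\kappa-\mathrm{val}-C'\xi^2)\big|\le C'\lambda=\gamma/4 .$$

In the yes case we can take val = 1 and ξ = 0. Hence

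$$Q_p(x)\ge\frac12-\frac{\eta}{2w}\Big(\kappa-1+\frac\gamma4\Big)-\frac{\eta^2}2 .$$

In the no case, val ≤ 1 − γ. Since x̄² ≥ ξ²/36 − η², we obtain

$$Q_p(x)\le\frac12-\frac{\eta}{2w}\Big(\kappa-1+\frac{3\gamma}4\Big)+\Big(\frac{\eta C'}{2w}-\frac1{72}\Big)\xi^2+\frac{\eta^2}2 .$$

For sufficiently small η_0, the claim follows with α = (κ − 1 + 3γ/8)/(2w) and β = (κ − 1 + 5γ/8)/(2w). ∎

The next lemma removes weights and loops.

**Lemma 9.** *For every τ > 0 there is d with the following property. Given a symmetric distribution p whose entries are multiples of 1/M, one can construct in time poly(M) a simple d-regular graph G whose vertices are divided into clouds indexed by the vertices in the support of p. For all x, x′ ∈ [−1, 1]^{V(G)},*

$$|Q_G(x,x')-Q_p(\hat x,\hat x')|\le 2\tau,$$

*where a hat denotes the vector of cloud averages.*

*Proof.* Take the M triples (u, v, i) with 1 ≤ i ≤ Mp(u, v), and put (u, v, i) in the cloud of u. Let S be the permutation matrix exchanging (u, v, i) and (v, u, i), and let K average over clouds.

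Put an explicit expander multigraph of a common constant degree on each cloud [14], so that the resulting walk matrix Y satisfies ‖Y − K‖ ≤ τ. Then YSY is the walk matrix of a multigraph of constant degree d_0, and ‖YSY − KSK‖ ≤ 2τ. The bilinear form of KSK is E_p[x̂_u x̂′_v].

Next, fix edge-disjoint simple regular graphs F_1, …, F_{d_0} of equal degree on one vertex set, with nontrivial normalized eigenvalues at most τ in absolute value. For example, take a large prime q ≡ 1 mod 2d_0 and use the Cayley graphs of 𝔽_q generated by the cosets of its multiplicative subgroup of index d_0. The eigenvalue bound follows from Gauss sums.

Replace each vertex of the multigraph by a copy of this vertex set. If the adjacency entry for a and b is e, join (a, i) to (b, j) whenever ij ∈ F_1 ∪ … ∪ F_e. The result is simple and regular. Its walk matrix is within τ of the tensor product of YSY with the uniform averaging matrix.

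All these operations preserve means, so the total error in Q is at most 3τ/2. ∎

**Theorem 3.** *There is γ\* > 0 such that, for every c ∈ (0, 1/2), there is d for which it is NP-hard to distinguish, on simple d-regular graphs,*

$$\mathrm{OPT}_{\rm cut}\ge c\qquad\text{from}\qquad \mathrm{OPT}_{\rm cut}\le c-\gamma^*c\,(1/2-c).$$

*In particular, unless P = NP, no polynomial-time algorithm for the maximum modularity cut problem has additive error below γ\*/16.*

*Proof.* Choose a rational c′ ∈ (c, 1/2), and put

$$\eta=\min\{\eta_0,\ (1/2-c')/\alpha\},\qquad\theta=\frac{c'}{1/2-\alpha\eta}\in[2c',1].$$

Let μ be the marginal of p, and set p′ = θp + (1 − θ)μ ⊗ μ. Then Q_{p′} = θQ_p, and the entries of p′ have a common denominator of polynomial size.

Let γ\* = (β − α)·min{η_0, 1/α}. By Lemma 8, the maximum of Q_{p′} is at least c′ in the yes case. In the no case, even for fractional x, it is at most

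$$c'-\theta\eta(\beta-\alpha)\le c'-2\gamma^*c'(1/2-c').$$

Take c′ close enough to c, and apply Lemma 9 to p′ with sufficiently small τ. ∎

## 5 Related Problems

We consider the two-community versions of the three variants studied in [16].

**Weighted and directed graphs.** Unit weights give the ordinary modularity. So does the directed modularity when each edge is replaced by two opposite arcs.

**Corollary 1.** *The gap of Theorem 3 is NP-hard for the weighted and directed maximum modularity cut problems.*

**Barber's bipartite modularity.** A bipartition of the bipartite double cover of G is a pair x, x′ ∈ {±1}^{V(G)}. Its modularity in the sense of Barber [3] is Q_G(x, x′). In the yes case, take x′ = x. In the no case, Lemma 9 and positive semidefiniteness give

$$Q_G(x,x')\le\max\{Q_{p'}(\hat x),\,Q_{p'}(\hat x')\}+2\tau,$$

which is the bound used in Theorem 3.

**Corollary 2.** *The gap of Theorem 3 is NP-hard for Barber's modularity with at most two communities, on regular bipartite graphs of bounded degree.*

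## 6 Conclusions

Arbitrarily good expansion of all pairs of positions leaves Boolean constraint satisfaction hard, even with the optimal gap for parity constraints. This lets the single global term of the modularity cut encode an NP-hard problem with a constant additive gap.

Two quantitative questions remain. The distance between our hardness constant and the error 0.16598 of [16] is very large. Also, our arity is large, while arity two is easy, and we do not know whether Theorem 1 holds with k = 3. Reducing the arity would be a natural first step toward a larger constant for the modularity cut.

## References

[1] V. L. Alev, F. G. Jeronimo, M. Tulsiani. Approximating constraint satisfaction problems on high-dimensional expanders. FOCS 2019.

[2] N. Alon, T. Kaufman, M. Krivelevich, S. Litsyn, D. Ron. Testing Reed–Muller codes. IEEE Trans. Inf. Theory, 2005.

[3] M. J. Barber. Modularity and community detection in bipartite networks. Phys. Rev. E, 2007.

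[4] B. Barak, P. Raghavendra, D. Steurer. Rounding semidefinite programming hierarchies via global correlation. FOCS 2011.

[5] E. Ben-Sasson, M. Sudan. Short PCPs with polylog query complexity. SIAM J. Comput., 2008.

[6] E. Ben-Sasson, M. Sudan, S. Vadhan, A. Wigderson. Randomness-efficient low degree tests and short PCPs via epsilon-biased sets. STOC 2003.

[7] U. Brandes et al. On modularity clustering. IEEE Trans. Knowl. Data Eng., 2008.

[8] T. N. Dinh, X. Li, M. T. Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. ICDM 2015.

[9] U. Feige. Relations between average case complexity and approximation complexity. STOC 2002.

[10] A. Garcia, H. Stichtenoth. On the asymptotic behaviour of some towers of function fields over finite fields. J. Number Theory, 1996.

[11] D. García-Soriano, A. Miyauchi. Hermite brings a laptop: analyzing Frieze–Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453.

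[12] W. Gay, F. G. Jeronimo. Constant-query PCPs of length O(n log n) for Circuit-SAT via code-to-PCP holography. arXiv:2611.37771.

[13] J. Håstad. Some optimal inapproximability results. J. ACM, 2001.

[14] S. Hoory, N. Linial, A. Wigderson. Expander graphs and their applications. Bull. AMS, 2006.

[15] H. Ishikawa. Transformation of general binary MRF minimization to the first-order case. IEEE Trans. PAMI, 2011.

[16] Y. Kawase, T. Matsui, A. Miyauchi. Additive approximation algorithms for modularity maximization. J. Comput. Syst. Sci., 2021. arXiv:1601.03316.

[17] S. Khot. Ruling out PTAS for graph min-bisection, dense k-subgraph, and bipartite clique. SIAM J. Comput., 2006.

[18] V. Kolmogorov, R. Zabih. What energy functions can be minimized via graph cuts? IEEE Trans. PAMI, 2004.

[19] L. Lovász. Coverings and colorings of hypergraphs. Proc. 4th Southeastern Conference on Combinatorics, 1973.

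[20] S. Mao. Abelian Cayley high-dimensional expanders with polylogarithmic degree. arXiv:2609.08937.

[21] M. E. J. Newman, M. Girvan. Finding and evaluating community structure in networks. Phys. Rev. E, 2004.

[22] OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, github.com/openai/math, 2026.

[23] R. Raz. A parallel repetition theorem. SIAM J. Comput., 1998.

[24] O. Reingold, S. Vadhan, A. Wigderson. Entropy waves, the zig-zag graph product, and new constant-degree expanders. Ann. of Math., 2002.

[25] R. Rubinfeld, M. Sudan. Robust characterizations of polynomials with applications to program testing. SIAM J. Comput., 1996.

[26] K. W. Shum, I. Aleshnikov, P. V. Kumar, H. Stichtenoth, V. Deolalikar. A low-complexity algorithm for the construction of algebraic-geometric codes better than the Gilbert–Varshamov bound. IEEE Trans. Inf. Theory, 2001.

[27] Constant-factor hardness for Densest k-Subgraph from a weighted cut gap. arXiv:2612.14509.

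## A Proof of Lemma 3

Put K = 2^k and θ = 1/(4K²). For a table g, let e_ω(g) = Pr_z[Δ_ωg(z) = 1].

Call a k-step *good* if e_ω ≤ θ/2 for the initial table. By Markov's inequality, a step is bad with probability at most δ = 2ε/θ. Choose ε and λ_0 so small that, with λ′ = 2(λ_0 + δ),

$$\delta\le\min\{\eta,1/2\},\qquad 8\varepsilon\le\eta,\qquad \frac{4\lambda'^2}{\theta^2}\le\frac1{2(K+1)}.$$

From now on, all random steps are conditioned on being good.

Define Wh(z) = E[h(z + σ_I)], where σ is a random good step and I is a uniform nonempty subset of [k]. By Lemma 1, the nontrivial eigenvalues of W have absolute value at most λ′. If h takes values in [0, 1] and has mean at most θ/2, Chebyshev's inequality gives

$$\Pr_z[Wh(z)>\theta]\le\frac{\mathrm E[h]}{2(K+1)}.\tag{1}$$

Consider any table g with e_ω(g) ≤ θ/2 for all good ω. Let h_ω be the indicator of Δ_ωg = 1. Put h̄ = E_ω[h_ω] and e(g) = E_ω[e_ω(g)]. Define the vote

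$$V(z,\sigma)=\sum_{I\ne\emptyset}g(z+\sigma_I),$$

and let g′(z) be its most likely value. If g′(z) ≠ g(z), then h̄(z) ≥ 1/2. Thus g′ differs from g on at most a 2e(g) fraction of the domain.

For independent steps σ and σ′, we have over 𝔽_2

$$V(z,\sigma)+V(z,\sigma')=\sum_{I\ne\emptyset}\Delta_{\sigma'}g(z+\sigma_I)+\sum_{I\ne\emptyset}\Delta_\sigma g(z+\sigma'_I).$$

If Wh̄(z) ≤ θ, two votes therefore disagree with probability at most 2Kθ. In that case, Pr_σ[V(z, σ) ≠ g′(z)] ≤ 2Kθ.

Fix a good ω. Suppose that Wh_ω(z) ≤ θ, and that Wh̄(z + ω_I) ≤ θ for all I ⊆ [k]. Consider the identity

$$\sum_{I\subseteq[k]}V(z+\omega_I,\sigma)=\sum_{I\ne\emptyset}\Delta_\omega g(z+\sigma_I).$$

With probability at least 1 − 2K²θ − Kθ > 0 over σ, its left side equals Δ_ωg′(z) and its right side is zero. Hence Δ_ωg′(z) = 0. Applying (1) to h_ω and h̄ gives

$$e_\omega(g')\le\frac{e_\omega(g)+K\,e(g)}{2(K+1)}.$$

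Passing from g to g′ thus at least halves both the average and the maximum of e_ω over good steps. In particular, the correction can be repeated. After finitely many rounds the maximum is below 1/|Z|, so the resulting table g\* satisfies Δ_ωg\* ≡ 0 for every good ω.

Initially e(g) ≤ 2ε. The total fraction of changed entries is therefore at most 4ε(1 + 1/2 + 1/4 + ⋯) = 8ε ≤ η. ∎
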